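# Extended formulations of convex envelopes of low-rank concave polynomials through parametric KKT conditions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the convex envelope, over a polytope $P\subset\mathbb R^n$, of a strongly concave polynomial in a fixed number of affine forms which are integral at the vertices of $P$. We prove that its epigraph has an exact and explicit linear extended formulation. The size is polynomial in the size of a formulation of $P$ and in the number of regions of the parametric solution of an associated KKT system. It also depends polynomially on $n$, the degree, the condition number of the Hessian, the bit length of the values of the forms, and the ratio between the largest and the smallest nonzero slack at the vertices. For the path polytope of an acyclic graph with $n$ arcs and a concave quadratic of fixed rank with data of polynomial bit length, the size is $n^{O(\log n)}$. We prove a matching lower bound $n^{\Omega(\log n)}$, already for rank one.

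KEYWORDS: Global Optimization, Convex Envelope, KKT Conditions, Extended Formulation, Parametric Programming.

## 1 Introduction

Given a polytope $P\subset\mathbb R^n$ and a continuous function $f$, the convex envelope of $f$ over $P$ is
$$conv_{f,P}(x)=\sup\{\ell(x)\ :\ \ell \text{ affine},\ \ell\le f \text{ on } P\},\qquad x\in P. \tag{1}$$
To use it inside a relaxation one needs a description of moderate size. An *extended formulation* of a polyhedron is a linear system, possibly with additional variables, whose solution set projects onto the polyhedron. Its size is its number of inequalities, and $xc(\cdot)$ denotes the least possible size.

In the plane, Locatelli [14], building on [15], derives convex envelopes by solving a KKT system parametrically, so that each region of the parametric solution contributes one piece of the envelope. The method has been carried over to nonconvex polygons in [7]. The conclusions of [14] raise the extension to dimension $n$. There, explicit envelopes [23] and compact formulations [3, 8] are available for special domains, such as boxes, and for functions with a special structure.

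A basic class in dimension $n$ consists of the concave functions of a fixed number $r$ of affine forms. Such a function, plus any linear term, can be minimized by listing the $N$ regions of a linear program with $r$ parameters [13, 17, 18]. The problem is NP-hard already for $r=1$ [19], but $N$ is small for many polytopes. The question which corresponds to the approach of [14] is then the following.

*If the parametric KKT system has few regions, does the convex envelope have a small formulation?*

The difficulty is that the regions change with the linear term, whereas a formulation must serve all linear terms at once. Indeed, every vertex of $P$ gives an extreme point of the epigraph, no matter how small $N$ is. An efficient algorithm does not imply a small formulation either [20]. By a recent result [25], it only yields a difference of two small linear programs. Placing a grid on the range of the forms, as in [24], and taking a disjunctive hull [1] gives an approximation with relative error $\varepsilon$, of size polynomial in $1/\varepsilon$. To our knowledge no general exact bound in terms of $N$ was available.

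We give a positive answer for strongly concave polynomials, under the conditions stated in Assumption 2.1. Apart from the integrality of the forms, the only requirement on $P$ is a bound on the ratio of its nonzero slacks at the vertices. We also show that the dependence on $N$ is optimal up to the exponent. The upper bound needs concavity, and does not cover the indefinite functions which [14] treats in the plane.

Section 2 contains the assumptions, the main theorem and two observations about affine functions. In Section 3 we define the formulation and prove that it is exact. In Section 4 we apply the theorem to path polytopes, i.e., to dynamic programs. In Section 5 we prove the matching lower bound.

Some ingredients are classical. We multiply the constraints of $P$ by nonnegative functions, as in the reformulation-linearization technique [21]. The analysis follows a rectangular branch-and-bound tree [4]. Nodes of the tree are identified by residues modulo a small prime, as in [12], and large multipliers are used to single out a face, as in [22]. The new step is to combine these so that a tree which depends on the objective fits into one linear program which does not.

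## 2 Assumptions and main result

We denote by $V(P)$ the vertex set of $P$, and by $|\cdot|$ the Euclidean norm.

**Assumption 2.1** *Let $P\subset\mathbb R^n$ be a polytope of positive dimension, $W(x)=Ax+w_0$ an affine map into $\mathbb R^r$, $\varphi$ a polynomial of degree $d$ in $r$ variables, and*
$$f(x)=-\varphi(W(x)).$$
*The following conditions hold.*

**Condition 1** *$W(v)\in\{0,\dots,U-1\}^r$ for all $v\in V(P)$, where $U\ge 2$ is a power of two.*

**Condition 2** *The eigenvalues of $\nabla^2\varphi$ lie in $[1,\kappa]$ throughout $[0,U]^r$.*

**Condition 3** *$P=\{x\in \operatorname{aff}(P): s_k(x)\ge0,\ k=1,\dots,m\}$, where the $s_k$ are affine and $s_k(v)\in\{0\}\cup[1,\Delta]$ for all $v\in V(P)$.*

Minus a sum of squares of $r$ integral forms satisfies Condition 2 with $\kappa=1$, after scaling. Any rational concave quadratic of rank $r$ can be written with $\kappa\le4$, by diagonalizing it and rescaling the forms by powers of two. Condition 3 holds with $\Delta=1$ if $P$ has 0/1 vertices and is defined by equations and nonnegativity constraints. It holds with $\Delta=n$ for every 0/1 polytope whose facets have normals with entries in $\{0,\pm1\}$. The number $m$ may be exponential.

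For $a\in\mathbb R^n$ consider the problem, with parameter $\lambda\in\mathbb R^r$,
$$\min_{x\in P}\ a^Tx+\lambda^TW(x). \tag{2}$$
Its KKT system at a vertex $v$ is
$$a+A^T\lambda-\sum_{k=1}^m\mu_k\nabla s_k\ \perp\ P-v,\qquad \mu_k\ge0,\qquad \mu_ks_k(v)=0. \tag{3}$$
Let $\Gamma_v(a)$ be the region of those $\lambda$ for which (3) is solvable. We denote by $N$ the least integer such that, for every $a$, some $N$ of the regions $\Gamma_v(a)$ cover $\mathbb R^r$. For $r=1$, $N-1$ is the largest possible number of breakpoints of (2).

**Theorem 2.1** *Under Assumption 2.1, the epigraph of $conv_{f,P}$ has an extended formulation of size at most*
$$xc(P)\cdot\big(N\,n\,d\,\kappa\,\Delta\,\log_2 U\big)^{c_r},$$
*where $c_r$ depends only on $r$.*

The proof is given in Section 3. Condition 3 enters it only through the next two observations. Set
$$s_0\equiv1,\qquad M=(n+1)\Delta .$$
Let $F$ be a nonempty face of $P$. By the theorems of Farkas and Carathéodory, an affine function which is nonnegative on $F$ agrees on $F$ with a sum
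$$\sum_{k\in I}\mu_ks_k,\qquad I\subseteq\{0,\dots,m\},\quad |I|\le n+1,\quad \mu_k>0, \tag{4}$$
in which no $s_k$ vanishes identically on $F$.

**Observation 2.1** *Let $b$ be affine with $0\le\min_Pb<K$. Then there are a nonempty face $F$ of $P$ and an affine function $\bar b$ such that:*

- *$0\le\bar b\le MK$ on $P$;*
- *$\bar b=b$ on $F$;*
- *$K/2\le\bar b(v)\le b(v)-K/2$ for all $v\in V(P)\setminus F$.*

*Proof.* Write $b$ on $P$ in the form (4), and call $k\in I$ large if $\mu_k\ge K$. Obtain $\bar b$ by replacing each large coefficient with $K/2$. Let $F$ be the face on which $s_k=0$ for all large $k$. The first two properties are immediate. At a vertex outside $F$ we have $s_k\ge1$ for some large $k$, which gives the third property and also $b\ge K$. Hence a vertex minimizing $b$ lies in $F$. □

**Observation 2.2** *Let $F$ be a nonempty face of $P$, and let $\psi$ be affine with $|\psi|\le\delta$ on $F$. Then some affine function $\bar\psi$ agrees with $\psi$ on $F$ and satisfies $|\bar\psi|\le 2M\delta$ on $P$.*

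*Proof.* Write $\psi+\delta$ on $F$ in the form (4). Each $s_k$ which occurs is at least 1 at some vertex of $F$, so that $\mu_k\le2\delta$. Take $\bar\psi=\sum_{k\in I}\mu_ks_k-\delta$. □

## 3 Linear programs and convex envelope

For $u,y\in[0,U]^r$ let
$$D(u,y)=\varphi(u)-\varphi(y)-\nabla\varphi(y)^T(u-y).$$
By Condition 2, $D(u,y)\ge\frac12|u-y|^2$. The linearization of $f$ at $y$ is
$$\tau(x,y)=-\varphi(y)-\nabla\varphi(y)^T(W(x)-y)=f(x)+D(W(x),y). \tag{5}$$
It is affine in $x$, and $f(x)=\min_y\tau(x,y)$ on $P$. We will treat $y$ as a separate variable, and read its digits one at a time while remembering only a residue.

### 3.1 The linear programs

Set
$$H=(2d+2)^r,\qquad \theta=6\kappa rM^{3/2},$$
and let $B$ be the least power of two with $B\ge4\theta H$. Put
$$\sigma_j=U/B^j,\qquad J=\lceil\log_BU\rceil,\qquad E=\{0,\dots,B-1\}^r .$$
Note that every integer is a multiple of $\sigma_J$.

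Let $\mathcal V$ be the space of functions $G(x,z)$ which are affine in $x\in\mathbb R^n$ and polynomial, of degree at most $d$, in each coordinate of $z\in\mathbb R^r$. For $e\in E$ define
$$(S_eG)(x,z)=G\big(x,(e+z)/B\big).$$
For $\alpha\in\{0,\dots,d\}^r$ let $T_\alpha(z)=\prod_iT_{\alpha_i}(2z_i-1)$, where the factors are Chebyshev polynomials. Let $\mathcal C\subset\mathcal V$ be the convex cone generated by the products
$$s(x)\,\big(1\pm T_\alpha(z)\big),\qquad s \text{ affine and nonnegative on } P .$$
Its elements are nonnegative on $P\times[0,1]^r$, and it contains each such function $s(x)$.

**Observation 3.1** *Let $G\in\mathcal V$. If*
$$|G(v,z)-G(v,0)|\le G(v,0)/H\qquad\forall v\in V(P),\ \forall z\in[0,1]^r,$$
*then $G\in\mathcal C$.*

*Proof.* Write $G(x,z)-G(x,0)=\sum_\alpha g_\alpha(x)T_\alpha(z)$, and let $g(x)=G(x,0)/(d+1)^r$. By the integral formula for Chebyshev coefficients, each coefficient of a polynomial is at most $2^r$ times its maximum modulus on the cube. Thus $|g_\alpha|\le g$ at the vertices, and hence on $P$. Finally,
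$$G=\frac12\sum_\alpha\big[(g+g_\alpha)(1+T_\alpha)+(g-g_\alpha)(1-T_\alpha)\big].\qquad\square$$

Given a prime $p$, consider the layered network with nodes $(j,h)$, where $0\le j\le J$ and $h\in\mathbb Z_p^r$. For $1\le j\le J$ and $e\in E$, the arc $(j,h,e)$ goes from $(j-1,h)$ to $(j,Bh+e)$. Here and below, second components are taken modulo $p$.

The unknowns of our program are linear functionals on $\mathcal V$: one functional $Y_{j,h}$ for each node, and one functional $Z_{j,h,e}$ for each arc. For $\bar x\in\mathbb R^n$, the program $LP_p(\bar x)$ minimizes $Y_{0,0}\big(\tau(x,Uz)\big)$ subject to
$$\begin{array}{ll}
Y_{0,0}(1)=1,\quad Y_{0,0}(x)=\bar x,\quad Y_{0,h}=0 & \forall h\ne0\\[2pt]
Y_{j-1,h}(G)=\sum_{e\in E}Z_{j,h,e}(S_eG) & \forall j\ge1,\ h,\ G\in\mathcal V\\[2pt]
Y_{j,h'}(G)=\sum_{(h,e):\,Bh+e\equiv h'}Z_{j,h,e}(G) & \forall j\ge1,\ h',\ G\in\mathcal V\\[2pt]
Y_{J,h}(G)=Y_{J,h}(G(x,0)) & \forall h,\ G\in\mathcal V\\[2pt]
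Z_{j,h,e}(G)\ge0 & \forall j\ge1,\ h,\ e,\ G\in\mathcal C .
\end{array} \tag{6}$$
The equations need only be imposed on a basis of $\mathcal V$. For a functional $Z$, the last line says that the $2(d+1)^r$ vectors
$$\big(Z(1\pm T_\alpha),\ Z(x(1\pm T_\alpha))\big)$$
lie in the cone generated by $\{1\}\times P$. This cone has an extended formulation of size at most $xc(P)+1$. Hence (6) has size at most
$$2J\,(pB)^r(d+1)^r\,(xc(P)+1). \tag{7}$$
Moreover, (6) implies that $Y_{0,0}(s)\ge0$ for every affine $s$ which is nonnegative on $P$. Thus feasibility implies $\bar x\in P$.

**Observation 3.2** *For every prime $p$ and every $\bar x\in P$, $LP_p(\bar x)$ has a feasible solution with value $conv_{f,P}(\bar x)$.*

*Proof.* Let $v\in V(P)$, and write $W(v)=\sigma_j(i_j+z_j)$ with $i_j\in\mathbb Z^r$ and $z_j\in[0,1)^r$. Then $i_0=0$ and $z_J=0$. Moreover,
$$i_j=Bi_{j-1}+e_j,\qquad z_{j-1}=(e_j+z_j)/B$$
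for some $e_j\in E$. Let $Y_{j,i_j}$ and $Z_{j,i_{j-1},e_j}$ be the evaluation at $(v,z_j)$, and let all other functionals vanish. This is feasible for $LP_p(v)$, with value $\tau(v,W(v))=f(v)$.

Since $f$ is concave on $P$, the point $(\bar x,conv_{f,P}(\bar x))$ is a convex combination of points $(v,f(v))$. Take the same combination of the solutions above. □

Now let
$$N_1=N(4B^3)^r,$$
and let $\Pi$ be the set of the first $JN_1^2\log_2(UB)$ primes. The remainder of this section shows that these primes suffice.

### 3.2 A certificate for an affine underestimator

Fix an affine function $\ell\le f$ on $P$, and let $b(x,y)=\tau(x,y)-\ell(x)$. By (5),
$$b(x,y)\ge\tfrac12|W(x)-y|^2\qquad\forall x\in P,\ \forall y\in[0,U]^r. \tag{8}$$
A *cube of level $j$* is a set $Q=\sigma_j(i+[0,1]^r)$ with $i\in\{0,\dots,B^j-1\}^r$. We call $i$ its index and $c_Q=\sigma_ji$ its corner. Its children are the cubes of level $j+1$ with indices $Bi+e$, $e\in E$. Set
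$$K_j=B^4\sigma_j^2,\qquad\text{so that}\quad K_{j-1}=B^2K_j .$$
Algorithm 1 selects the *active* cubes. It is used only in the proof, and is not needed to write down (6).

**Algorithm 1:** Active cubes for an underestimator.

> **Data:** the function $b$.
> **Result:** the sets $\mathcal A_j$ of active cubes and $\mathcal D_j$ of examined cubes.
> Set $\mathcal A_0=\{[0,U]^r\}$;
> **for** $j=1,\dots,J$ **do**
> &nbsp;&nbsp;&nbsp; let $\mathcal D_j$ be the set of children of the cubes in $\mathcal A_{j-1}$;
> &nbsp;&nbsp;&nbsp; set $\mathcal A_j=\{Q\in\mathcal D_j:\ \min_{x\in P}b(x,c_Q)<K_j\}$;
> **end**

**Observation 3.3** *There is $p\in\Pi$ such that, for each $j$, the indices of the cubes in $\mathcal D_j$ are pairwise distinct modulo $p$.*

*Proof.* Minimizing $b(\cdot,y)$ over $P$ is problem (2) with $a=-\nabla\ell$ and $\lambda=-\nabla\varphi(y)$. Thus there is a set $S$ of at most $N$ vertices which contains a minimizer for every $y$.

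By (8), the corner of a cube in $\mathcal A_j$, $j\ge1$, lies within distance $\sqrt{2K_j}=\sqrt2B^2\sigma_j$ of $W(S)$. The corners lie in $\sigma_j\mathbb Z^r$, so that $|\mathcal A_j|\le N(4B^2)^r$. It follows that $|\mathcal D_j|\le N_1$ for all $j$.

Two distinct indices differ in some coordinate by a nonzero integer of modulus less than $B^J\le UB$. This integer has at most $\log_2(UB)$ prime divisors. Since there are fewer than $JN_1^2$ pairs to be separated, some prime in $\Pi$ separates all of them. □

The network cannot distinguish an active cube from the many other cubes with the same residue. For this reason we replace $b$, on each active cube, by a function which equals $b$ on a suitable face but is small on the whole of $P$.

Let $Q\in\mathcal A_j$, $j\ge1$, and write $c=c_Q$. Apply Observation 2.1 to $b(\cdot,c)$ with $K=K_j$. This gives a face $F_Q$ and an affine function $\bar b_Q$. By (8), $|W(x)-c|\le\sqrt{2MK_j}$ on $F_Q$. Applying Observation 2.2 to each coordinate, we obtain an affine map $\bar W_Q$ with
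$$\bar W_Q=W-c\ \text{ on }F_Q,\qquad |\bar W_Q|\le3\sqrt r\,M^{3/2}B^2\sigma_j\ \text{ on }P. \tag{9}$$
For the cube $Q$ of level 0 take $F_Q=P$, $\bar b_Q=b(\cdot,0)$ and $\bar W_Q=W$, so that (9) holds as well. In all cases define
$$\Phi_Q(x,y)=\bar b_Q(x)-\big(\nabla\varphi(y)-\nabla\varphi(c)\big)^T\bar W_Q(x)+D(c,y).$$

**Observation 3.4** *Let $Q\in\mathcal A_j$. Then:*

*(i) $\Phi_Q(x,c_Q)=\bar b_Q(x)$ for all $x$;*

*(ii) $\Phi_Q(x,y)=b(x,y)$ for all $x\in F_Q$ and $y\in Q$;*

*(iii) for $x\in P$, the oscillation of $\Phi_Q(x,\cdot)$ is at most $\theta K_j/B^2$ on $Q$, and at most $\theta K_{j+1}/B$ on each child of $Q$.*

*Proof.* Part (i) is immediate. Part (ii) follows from the identity
$$D(u,y)-D(u,c)=D(c,y)-\big(\nabla\varphi(y)-\nabla\varphi(c)\big)^T(u-c).$$
For (iii), we have
$$\nabla_y\Phi_Q(x,y)=-\nabla^2\varphi(y)\,\big(\bar W_Q(x)+c-y\big).$$
For $y\in Q$ we have $|c-y|\le\sqrt r\sigma_j$. By (9) and Condition 2, the gradient has norm at most $6\kappa\sqrt rM^{3/2}B^2\sigma_j$. The oscillation on a subcube of side $\sigma$ is therefore at most $\theta B^2\sigma_j\sigma$. It remains to take $\sigma=\sigma_j$ and $\sigma=\sigma_{j+1}$. □

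Take $p$ as in Observation 3.3, and attach to each node of the network the following element of $\mathcal V$:
$$\Psi_{j,h}(x,z)=\begin{cases}\Phi_Q(x,\ c_Q+\sigma_jz)&\text{if some }Q\in\mathcal A_j\text{ has index}\equiv h,\\ K_j/2&\text{otherwise.}\end{cases}$$
The cube $Q$ is unique when it exists. Note that
$$\Psi_{0,0}(x,z)=b(x,Uz),\qquad 0\le\Psi_{j,h}(x,0)\le MK_j\quad\forall x\in P,\ \forall j\ge1. \tag{10}$$

**Observation 3.5** *For every arc $(j,h,e)$, the function*
$$G=S_e\Psi_{j-1,h}-\Psi_{j,Bh+e}$$
*belongs to $\mathcal C$.*

*Proof.* Let $v\in V(P)$. By Observation 3.4(iii), the oscillation of $G(v,\cdot)$ on $[0,1]^r$ is at most $2\theta K_j/B\le K_j/(2H)$. In view of Observation 3.1, it is enough to prove that
$$G(v,0)\ge K_j/2\qquad\text{or}\qquad G(v,\cdot)\equiv0. \tag{11}$$
By the choice of $B$ we have $K_{j-1}/4\ge(M+1)K_j$. Hence, by (10), (11) holds whenever
$$S_e\Psi_{j-1,h}(v,0)\ge K_{j-1}/4. \tag{12}$$

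If no cube in $\mathcal A_{j-1}$ has index $\equiv h$, then (12) is immediate. Otherwise, let $Q$ be this cube and let $Q'\in\mathcal D_j$ be its child corresponding to $e$. Then
$$S_e\Psi_{j-1,h}(x,z)=\Phi_Q(x,\ c_{Q'}+\sigma_jz).$$
If $v\notin F_Q$, Observations 2.1 and 3.4 give
$$\Phi_Q(v,c_{Q'})\ge K_{j-1}/2-\theta K_{j-1}/B^2,$$
and (12) holds again.

We are left with $v\in F_Q$, for which $\Phi_Q(v,\cdot)=b(v,\cdot)$. There are three cases.

- $Q'$ is not active. By the choice of $p$, no cube in $\mathcal A_j\subseteq\mathcal D_j$ has the residue of $Q'$. Thus $\Psi_{j,Bh+e}=K_j/2$ and $G(v,0)=b(v,c_{Q'})-K_j/2\ge K_j/2$.
- $Q'$ is active and $v\notin F_{Q'}$. Then $G(v,0)=b(v,c_{Q'})-\bar b_{Q'}(v)\ge K_j/2$, by Observation 2.1.
- $Q'$ is active and $v\in F_{Q'}$. Then both terms of $G(v,z)$ are equal to $b(v,c_{Q'}+\sigma_jz)$, and $G(v,\cdot)\equiv0$. □

### 3.3 Proof of Theorem 2.1

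Let $\ell$ and $p$ be as in Section 3.2, and take any feasible solution of $LP_p(\bar x)$. By (6) and Observation 3.5, for each $j\ge1$,
$$\sum_hY_{j-1,h}(\Psi_{j-1,h})-\sum_hY_{j,h}(\Psi_{j,h})=\sum_{h,e}Z_{j,h,e}\big(S_e\Psi_{j-1,h}-\Psi_{j,Bh+e}\big)\ge0 .$$
At the last level, $Y_{J,h}(\Psi_{J,h})=Y_{J,h}(\Psi_{J,h}(x,0))$. This is nonnegative, since $\Psi_{J,h}(x,0)\in\mathcal C$ by (10). Summing over $j$ we obtain $Y_{0,0}(\Psi_{0,0})\ge0$, that is,
$$Y_{0,0}\big(\tau(x,Uz)\big)\ge\ell(\bar x).$$
Thus every affine underestimator is dominated by the value of $LP_p$ for some $p\in\Pi$. Together with (1) and Observation 3.2, this shows that the epigraph of $conv_{f,P}$ is
$$\{(\bar x,t)\ :\ \text{for each }p\in\Pi,\ LP_p(\bar x)\text{ has a feasible solution with value at most }t\}. \tag{13}$$
The primes in $\Pi$ are $O(|\Pi|\log|\Pi|)$. For fixed $r$, the numbers $B$, $J$ and $|\Pi|$ are polynomial in $N,n,d,\kappa,\Delta$ and $\log_2U$. Summing (7) over $p\in\Pi$ gives the stated size. □

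The formulation (13) is explicit. It requires only $\varphi$, $W$, $U$, a formulation of $P$, and upper bounds on $N$, $\kappa$ and $\Delta$. For rational data it can be written down in time polynomial in its size and in the encoding length of the data.

## 4 Path polytopes

We will use the standard fact that $q$ affine functions on $\mathbb R^r$ have at most $(2q+1)^r$ sign vectors. For instance, if the edges of $P$ have $q$ distinct directions, the optimal vertices of (2) are determined by $q$ signs, so that $N\le(2q+1)^r$, as in [18]. Theorem 2.1 also applies when there are exponentially many edge directions, and we now discuss the main example.

Let $P$ be the convex hull of the incidence vectors of the source–sink paths in an acyclic graph with $n$ arcs. We may assume that every node lies on such a path, so that there are at most $n+1$ nodes. The polytope is defined by the flow equations and $x\ge0$. Hence $xc(P)\le n$ and $\Delta=1$. The following bounds rest on the halving argument of Gusfield [9], and we include the proof for completeness.

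**Observation 4.1** *For a path polytope, $N\le n^{O(r\log n)}$. If $r=1$ and the graph is layered, with at most $\omega$ nodes in each layer, then $N\le n(2\omega)^{\lceil\log_2n\rceil}$.*

*Proof.* We construct successively finer partitions of the parameter space. On each part of the $i$-th partition, and for each pair of nodes, one fixed path is shortest among those with at most $2^i$ arcs, if such paths exist. For $i=0$ it suffices to compare parallel arcs. To pass from $i$ to $i+1$ within a part, we compare, for each pair of nodes, the concatenations through all possible middle nodes. Each step involves the signs of at most $(n+1)^4$ affine functions, and so multiplies the number of parts by $n^{O(r)}$. We stop at $i=\lceil\log_2n\rceil$.

For the second claim, let $\nu_i$ bound the number of linear pieces of the optimal value between two nodes at most $2^i$ layers apart. Then $\nu_0\le n$. At the next stage the optimal value is a minimum of at most $\omega$ concave functions, each with at most $2\nu_i$ pieces. Thus $\nu_{i+1}\le2\omega\nu_i$. □

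**Corollary 4.1** *Let $P$ be a path polytope and let $f$ satisfy Conditions 1 and 2, with $r$ fixed and with $d$, $\kappa$ and $\log U$ polynomial in $n$. Then the epigraph of $conv_{f,P}$ has an extended formulation of size $n^{O(\log n)}$. The size is polynomial if $r=1$ and the graph is layered with bounded width.*

As an example, a quadratic function of binary variables whose matrix has bounded bandwidth is a linear function on the paths of a layered graph of bounded width. Subtract from it the square of an integral linear form, with coefficients of arbitrary signs and polynomial bit length. By Corollary 4.1, the convex envelope of the resulting function over the binary points has a formulation of polynomial size.

## 5 A matching lower bound

**Theorem 5.1** *For every $k\ge2$ there are an acyclic graph with $n=2^{\Theta(k)}$ arcs and a linear form $W$, with nonnegative integer coefficients of $O(n)$ bits, with the following property. Every extended formulation of the epigraph of the convex envelope of $-W^2$ over the path polytope has size at least*
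$$(3/2)^{k^2}=n^{\Omega(\log n)}.$$

In these examples $N\le n^{O(\log n)}$, while all the other parameters of Theorem 2.1 are polynomial in $n$. Hence the power of $N$ in that theorem cannot be replaced by $N^{o(1)}$.

We use the following result of [11], which sharpens [5]: the correlation polytope, i.e., the convex hull of $\{\zeta\zeta^T:\zeta\in\{0,1\}^q\}$, has no extended formulation of size less than $(3/2)^q$. We will obtain it as a linear image of a face of the epigraph. The threefold recursion below is modelled on the lower bounds for parametric shortest paths [2, 16, 6]. Enforcing many conditions by one square with rapidly decreasing weights goes back to [19].

### 5.1 The graph

A *digit* is an element of $\{0,\dots,2^k-1\}$. The only word of depth 0 is the empty word. A word of depth $j$ is a sequence
$$\pi=(\pi_1,\ +\xi,\ \pi_2,\ -\xi',\ \pi_3), \tag{14}$$
where $\pi_1,\pi_2,\pi_3$ are words of depth $j-1$ and $\xi,\xi'$ are digits. It has $3^j-1$ letters, and the sign of each letter depends only on its position.

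The empty word is *consistent*. The word (14) is consistent if $\pi_1=\pi_2=\pi_3$ is consistent and $\xi=\xi'$. Consistent words of depth $j$ correspond to tuples $(\xi_1,\dots,\xi_j)$, where $\xi_i$ is the digit used at depth $i$.

A word is executed by adding its letters, in order, to a register. The nodes of our graph are the pairs (position, register value), with position in $\{0,\dots,3^k-1\}$ and register value in $\{0,\dots,k2^k\}$. An arc executes the next letter. The source is $(0,0)$ and the sink is $(3^k-1,0)$. There are $2^{\Theta(k)}$ arcs, and at least $2^k$ at each position.

Each path spells a word of depth $k$. A consistent word of depth $j$ restores the register, never lowers it below its initial value, and raises it by at most $j2^k$. Thus all consistent words of depth $k$ are paths.

Let $\varepsilon_1=2^{-3k-9}$ and $\varepsilon_j=\varepsilon_{j-1}^3$. We attach three numbers $w,t,q$ to each subword which arises in the recursive decomposition of a path. They are zero at depth 0. For the word (14) of depth $j$, let $\rho$ be the register value just before the letter $+\xi$, and set
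$$\begin{aligned}
w(\pi)&=\tfrac13\textstyle\sum_iw(\pi_i)+\tfrac12\varepsilon_j(\xi+\xi'),\\
t(\pi)&=t(\pi_1)+\varepsilon_j\rho\,\xi,\\
q(\pi)&=\tfrac13\textstyle\sum_iq(\pi_i)+\varepsilon_j\big(2t(\pi_2)-t(\pi_1)-t(\pi_3)\big)+\tfrac12\varepsilon_j^2(\xi^2+\xi'^2).
\end{aligned}$$
An arc determines its position, its letter and the register value. Hence $w$, $t$ and $q$ are linear functions of the incidence vector of the path. Moreover, $0\le w,t\le1$, since $k4^k\sum_j\varepsilon_j\le1$.

**Observation 5.1** *Let $\pi$ be such a subword, of depth $j$, entered with register value $\rho_0$. If $\pi$ is consistent, then*
$$w(\pi)=\textstyle\sum_{i\le j}\varepsilon_i\xi_i,\qquad t(\pi)=\rho_0\,w(\pi),\qquad q(\pi)=w(\pi)^2 .$$
*Otherwise, $q(\pi)-w(\pi)^2\ge\varepsilon_j^2/4$.*

*Proof.* We use induction on $j$, the case $j=0$ being trivial.

Suppose first that $\pi_1=\pi_2=\pi_3$ is consistent, and let $\bar w=w(\pi_1)$. The three subwords are entered with register values $\rho_0$, $\rho_0+\xi$ and $\rho_0+\xi-\xi'$. Therefore
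$$2t(\pi_2)-t(\pi_1)-t(\pi_3)=(\xi+\xi')\bar w,$$
and consequently
$$q(\pi)-w(\pi)^2=\varepsilon_j^2(\xi-\xi')^2/4 .$$
Since $\rho=\rho_0$, all the claims follow in this case.

In the remaining case $j\ge2$. Let $\bar w$ and $\bar q$ be the averages of $w$ and $q$ over the three subwords. Then
$$\bar q-\bar w^2=\tfrac13\sum_i\big(q(\pi_i)-w(\pi_i)^2\big)+\tfrac19\sum_{i<i'}\big(w(\pi_i)-w(\pi_{i'})\big)^2 .$$
Either some $\pi_i$ is inconsistent, or two of the subwords are consistent and distinct. In the latter event, let $i\le j-1$ be the least depth at which their digits differ. Their values of $w$ then differ by at least
$$\varepsilon_i-2^k\sum_{l>i}\varepsilon_l\ge\varepsilon_{j-1}/2 .$$
In both events $\bar q-\bar w^2\ge\varepsilon_{j-1}^2/36$.

Finally, $q(\pi)\ge\bar q-2\varepsilon_j$ and $w(\pi)^2\le\bar w^2+2^{k+1}\varepsilon_j$. Thus
$$q(\pi)-w(\pi)^2\ge\varepsilon_{j-1}^2\big(\tfrac1{36}-2^{k+2}\varepsilon_1\big)\ge\varepsilon_{j-1}^2/72\ge\varepsilon_j^2/4.\qquad\square$$

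**Observation 5.2** *For all $i<j\le k$ there is a position at which every consistent path executes the letter $+\xi_i$ from the register value $\xi_j$.*

*Proof.* Descend from depth $k$ to depth $i$, entering the middle subword at depth $j$ and the first subword at all other depths. The subword of depth $i$ which we reach is entered with register value $\xi_j$. Its own first subword restores this value, and the next letter is $+\xi_i$. □

### 5.2 Proof of Theorem 5.1

Let $\Lambda=2\cdot3^k/\varepsilon_k$ and $W=\Lambda w$. The coefficients of $W$ are nonnegative integers of $O(k3^k)=O(n)$ bits. By Observation 5.1 and concavity, the linear function $-\Lambda^2q$ underestimates $-W^2$ on the path polytope. Among the vertices, it is tight exactly at the consistent paths. The corresponding face of the epigraph therefore projects onto their convex hull.

Let $\zeta\in\{0,1\}^{k^2}$ list the bits of $\xi_1,\dots,\xi_k$. Each entry of $\zeta\zeta^T$ depends on at most two digits. By Observation 5.2, on consistent paths it equals a sum of arc variables at a single position. Thus a linear image of the face is the correlation polytope on $k^2$ bits. Passing to faces and to linear images does not increase the size of an extended formulation, and the result follows from [11]. □

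The same graphs limit algorithms as well. The second objective below is the mean plus the standard deviation of a path with independent arc lengths. It can be minimized in quasi-polynomial time by the parametric method of [17].

**Corollary 5.1** *Unless the Exponential Time Hypothesis fails, no algorithm minimizes either of the objectives*
$$a^Tx-(c^Tx)^2,\qquad a^Tx+\sqrt{c^Tx}\qquad(a,c\ge0\text{ rational})$$
*over the source–sink paths of an acyclic graph in time $L^{o(\log L)}$, where $L$ is the encoding length.*

*Proof.* Under the hypothesis, the stability number of a graph on $k^2$ nodes cannot be computed in time $2^{o(k^2)}$ [10]. This number is minus the minimum of $\sum_{\{i,j\}\text{ edge}}\zeta_i\zeta_j-\sum_i\zeta_i$ over binary $\zeta$. Reading each monomial at one position, as above, gives a linear function $g$ of the path. It is integral and has modulus at most $k^4$ on all paths.

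Let $R=8k^4/\varepsilon_k^2$. The function $q-w^2+g/R$ is at least $1/R$ on inconsistent paths. On consistent paths it equals $g/R$, whose minimum is nonpositive. Hence any path whose value exceeds the minimum by less than $1/R$ reveals the stability number. This settles the first objective.

For the second, Taylor's formula gives, for $0\le w\le1$,
$$0\le 8R^2\sqrt{1+w/R}-8R^2-4Rw+w^2\le\frac1{2R}.$$
Thus it is enough to minimize $q+g/R-4Rw+\sqrt{64R^4+64R^3w}$. All paths have the same number of arcs, so that constants are linear functions and the linear part can be made nonnegative. In both cases $L=2^{O(k)}$. □

## 6 Conclusions

We have shown that, under Assumption 2.1, a parametric KKT system with few regions gives an exact formulation of the convex envelope with few inequalities, in any dimension. For path polytopes the resulting size $n^{O(\log n)}$ is optimal up to the constant in the exponent. The exponent $c_r$ in Theorem 2.1 is large, and we make no claim about the practical efficiency of (13).

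Two questions remain open. The first is whether the dependence on $\Delta$ can be removed, or reduced to $\log\Delta$. The second concerns indefinite functions, starting with the product of two affine forms. The lower bound applies to this product, since $-W^2=W\cdot(-W)$. The upper bound, instead, relies on (8), which fails for indefinite functions.
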